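# Convergence of cumulative tail entropy is equivalent to regular variation: exact conditions relating tail entropies to local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bailey, Houle and Ma showed that if a smooth distance distribution has a local intrinsic dimensionality (LID), then its normalized tail entropies converge to explicit functions of the LID. We determine exactly when these formulas hold. Our main result is a converse that needs no smoothness or continuity: the normalized cumulative tail entropy has a positive limit if and only if the distribution is regularly varying at zero with a positive finite index. This holds for the Shannon and Tsallis variants, and for every cumulative entropy with a concave kernel. It can fail without concavity. We also prove a converse for the cumulative Bregman divergence, a necessary and sufficient condition for the entropy power formulas, and optimal rates in the converse for the Shannon and Tsallis variants.

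*Keywords:* tail entropy, cumulative entropy, entropy power, local intrinsic dimension, regular variation, Mercerian theorem, Bregman divergence

## 1. Introduction

Dimension and entropy are two standard ways to quantify the complexity of data near a query point. Both can be computed from the distribution function $F$ of the distance between the query and a random sample. The local intrinsic dimensionality (LID) is the limit of $tF'(t)/F(t)$ as $t\to0$ [1]. A tail entropy is an entropy of the distance, conditioned to lie in a short interval $[0,w]$.

Bailey, Houle and Ma [2] connected the two notions. They proved that if $F$ is continuously differentiable and strictly increasing near zero, and has LID $\theta>0$, then

$$\lim_{w\to0^+}-\frac1w\int_0^w\frac{F(t)}{F(w)}\ln\frac{F(t)}{F(w)}\,dt=\frac{\theta}{(\theta+1)^2}.\tag{1}$$

They gave companion formulas for Tsallis entropies, entropy powers and a Bregman divergence, and inverted several of them to estimate $\theta$.

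These results assume that a dimension exists. They do not say whether the entropy can converge for a distribution that has none. This is a real possibility: the entropy is nonlinear in $F$, and since $\theta$ and $1/\theta$ give the same value in (1), a distribution might alternate between the two. We settle the question for each variant.

- **Cumulative tail entropies.** The left side of (1) exists and is positive if and only if $F(wx)/F(w)\to x^\theta$ for some $0<\theta<\infty$. The distribution may have atoms, gaps or a singular part. The same holds when $-v\ln v$ is replaced by any concave kernel (Theorem 3).

- **Tail entropy powers.** Here alternation does occur. For regularly varying $F$, the formulas of [2] hold if and only if $tF'(t)/F(t)$ tends to $\theta$ in an explicit averaged sense (Theorem 4).

- **Cumulative tail divergence.** The Bregman divergence from a regularly varying reference converges if and only if $F$ is regularly varying, with the indices $0$ and $\infty$ allowed (Theorem 5).

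The main theorem has two applications.

- **Geometry.** For any nonatomic distribution in Euclidean space, at almost every query the only possible positive limits in (1) are $1/4,\,2/9,\,3/16,\dots$ (Corollary 2).

- **Estimation.** A rate of convergence for the cumulative $q$-entropy gives a rate at which $F$ approaches a power law. When $q\theta^2>1$, the exponent so obtained is capped at exactly $q\theta^2-1$ (Theorem 6).

## 2. Related Work

Our work draws on the theory of LID, on entropies of truncated distributions, and on converse theorems for regular variation.

The closest results are those of [2], its conference version [3], and the extension [4] to further divergences and to the multivariate setting. All three pass from the LID of a smooth function to the limit of an entropy or divergence. The link between LID and regular variation is discussed in [1, 5]. Extending the cumulative formulas to regularly varying functions takes only dominated convergence, so the substance of Theorems 3 and 5 lies in the opposite direction.

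Cumulative entropies of truncated distributions are studied in reliability theory [6, 7, 8], where differentiation in the truncation point is used to obtain exact identities and characterizations. The residual Shannon entropy need not determine a distribution [9], and Example 2 uses the same two-root mechanism. Sufficient conditions for entropic convergence in extreme value theory appear in [10, 11]. For general sequences of densities converging in measure, [12] relates entropy convergence to uniform integrability.

Theorems that deduce regular variation from the convergence of the ratio of an integral transform to the original function are called Mercerian [13, Chapter 5]. Drasin and Shea [14] treated Mellin convolutions with nonnegative kernels. Jordan [15] and Bingham and Inoue [16] allowed kernels that change sign, under side conditions on the function and on the transform of the kernel. When $F$ is continuous and strictly increasing, our problem is of this second type for the quantile function. When $F$ has atoms, the linear relation is available only on the range of $F$. We borrow the strategy of Drasin and Shea, which is to take limits of rescalings and solve the limiting equation. We use concavity to exclude atoms from the limits and to solve the equation without side conditions.

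The last step relies on Deny's theorem [17]. Equations of Deny's type are a familiar tool for characterizing distributions [18], and have also been used to describe positive harmonic functions of Lévy processes [19].

## 3. Local Intrinsic Dimensionality

In this section we fix the class of distributions and recall the facts about regular variation that we need. All limits in $w$ are taken as $w\to0^+$.

**Definition 1.** *A growth function is a nondecreasing, right-continuous $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$ and $F(t)>0$ for $t>0$. Its rescaled tail is*

$$f_w(x)\triangleq F(wx)/F(w).$$

**Definition 2.** *For $\theta\in[0,\infty]$, a growth function is regularly varying with index $\theta$, written $F\in\mathrm{RV}_\theta$, if $f_w(x)\to x^\theta$ for every $x\in(0,1)$. Here $x^\infty=0$.*

If $F$ is absolutely continuous, put $\mathrm{ID}_F(t)\triangleq tF'(t)/F(t)$. Then

$$f_w(x)=\exp\Big(-\int_{wx}^w\mathrm{ID}_F(t)\,\frac{dt}t\Big).\tag{2}$$

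Thus if the LID $\mathrm{ID}^*_F\triangleq\lim_{t\to0}\mathrm{ID}_F(t)$ exists, $F$ is regularly varying with that index. The converse fails even for smooth functions. Near zero, $F(t)=t^2+t^3\sin(1/t)$ lies in $\mathrm{RV}_2$, while $\mathrm{ID}_F(t)=2-\cos(1/t)+o(1)$.

Throughout, we write

$$I(w)\triangleq\int_0^wF(t)\,dt,\qquad A(w)\triangleq\int_0^1f_w(x)\,dx=\frac{I(w)}{wF(w)}.$$

With $s=\ln w$, we have $d\ln I/ds=1/A$ almost everywhere.

**Theorem 1 (Potter; Karamata [13, Theorems 1.5.6 and 1.6.1]).** *Let $F$ be a growth function and $0\le\theta<\infty$.*

*(a) If $F\in\mathrm{RV}_\theta$ and $\epsilon>0$, then for all small $w$ we have $\frac12x^{\theta+\epsilon}\le f_w(x)\le2x^{\theta-\epsilon}$ on $(0,1]$.*

*(b) If $A(w)\to1/(1+\theta)$, then $F\in\mathrm{RV}_\theta$.*

## 4. Tail Entropy and Regular Variation

We first define the tail entropies, then prove four lemmas, and then treat each variant in turn.

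### 4.1. Definitions of Tail Entropy Variants

We state the definitions after normalization by $w$, using the variable $x=t/w$.

**Definition 3 (Cumulative Tail Entropy).** *A kernel is a continuous function $\phi:[0,1]\to[0,\infty)$, not identically zero, with $\phi(0)=\phi(1)=0$. Set*

$$\mathrm{ncH}_\phi(F,w)\triangleq\int_0^1\phi(f_w(x))\,dx,\qquad c_\phi(\theta)\triangleq\int_0^1\phi(x^\theta)\,dx.$$

The kernels used in [2] are $\phi_1(v)=-v\ln v$ and $\phi_q(v)=(v-v^q)/(q-1)$ for $q>0$, $q\ne1$. All are concave. For these we write $\mathrm{ncH}_q$ and $c_q$, so that

$$c_q(\theta)=\frac{\theta}{(\theta+1)(q\theta+1)}.$$

Other concave kernels include $-(1-v)\ln(1-v)$, which gives the cumulative residual entropy of the tail, and $\min\{v,1-v\}$, which gives its mean absolute deviation from the median.

**Definition 4 (Tail Entropy Power).** *For $F$ absolutely continuous near zero, and $q>0$ with $q\neq1$, set*

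$$\mathrm{nHP}_q(F,w)\triangleq\Big(\int_0^1(f_w')^q\,dx\Big)^{\frac1{1-q}},\qquad\mathrm{nHP}_1(F,w)\triangleq\exp\Big(-\int_0^1f_w'\ln f_w'\,dx\Big).$$

*An infinite integral gives the value $0$.*

When $q\theta-q+1>0$, the values for $F(t)=t^\theta$ are

$$h_q(\theta)\triangleq\Big(\frac{\theta^q}{q\theta-q+1}\Big)^{\frac1{1-q}},\qquad h_1(\theta)\triangleq\frac1\theta e^{1-1/\theta}.$$

**Definition 5 (Cumulative Tail Bregman KL Divergence).** *For growth functions $F,G$ with rescaled tails $f_w,g_w$, set*

$$d_{\mathrm{nKL}}(F,G,w)\triangleq\int_0^1\Big(f_w\ln\frac{f_w}{g_w}-f_w+g_w\Big)dx.$$

Table 1 summarizes the results of this section.

**Table 1:** Exact conditions for the limits of normalized tail entropies.

| Variant | Limit | Exact condition |
|---|---|---|
| $\mathrm{ncH}_\phi$, $\phi$ concave | $c_\phi(\theta)$ | A positive limit exists iff $F\in\mathrm{RV}_\theta$ for some $0<\theta<\infty$ |
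| $\mathrm{nHP}_q$, with $F\in\mathrm{RV}_\theta$ and $q\theta-q+1>0$ | $h_q(\theta)$ | The formula holds iff (6) holds |
| $d_{\mathrm{nKL}}$, with $G\in\mathrm{RV}_\gamma$ | $\frac{(\theta-\gamma)^2}{(\theta+1)^2(\gamma+1)}$ | A limit exists iff $F\in\mathrm{RV}_\theta$ for some $0\le\theta\le\infty$ |

### 4.2. Technical Preliminaries

We use the following form of Deny's theorem.

**Theorem 2 (Deny [17]).** *Let $\mu$ be a finite positive measure on $\mathbb R$ whose support generates a dense subgroup. Let $U\ge0$ be continuous and satisfy $U(\sigma)=\int U(\sigma+y)\,\mu(dy)$ for all $\sigma\in\mathbb R$. Then $U$ is a linear combination, with nonnegative coefficients, of the at most two real exponentials $e^{p\sigma}$ for which $\int e^{py}\mu(dy)=1$.*

The first lemma expresses a concave cumulative entropy through the increments of an averaged quantile function.

**Lemma 1.** *For each concave kernel $\phi$ there is a nonzero measure $\Pi$ on $(0,\infty)$, with $\int\min\{1,y\}\,\Pi(dy)<\infty$, that has the following property. Let $P$ be an increasing homeomorphism of $[0,\infty)$ with inverse $Q$, and let $U(\sigma)=e^{-\sigma}\int_0^{e^\sigma}Q(u)\,du$. Then for $w=Q(e^\sigma)$,*

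$$w\cdot\mathrm{ncH}_\phi(P,w)=\int_0^\infty\big(U(\sigma)-U(\sigma-y)\big)\,\Pi(dy).\tag{3}$$

*Moreover, $c_\phi(1/p)=B(p)/(1+p)$ for $p>0$, where $B(p)\triangleq\int(1-e^{-py})\,\Pi(dy)$. For each $c>0$, the set $Z_c\triangleq\{p>0:c_\phi(1/p)=c\}$ has at most two elements.*

**Proof:** Let $\nu=-\phi''$, a nonzero positive measure on $(0,1)$. The Green representation of a concave function vanishing at both endpoints is

$$\phi(v)=\int\min\{v(1-a),\,a(1-v)\}\,\nu(da).$$

Taking $v=1/2$ shows that $\int a(1-a)\,\nu(da)<\infty$. Let $\Pi$ be the image of $a\,\nu(da)$ under $y=-\ln a$. It has the stated integrability, and

$$\phi(v)=\int\big[(1-v)_+-(1-ve^y)_+\big]\,\Pi(dy)\qquad(0\le v\le1).$$

The right side vanishes for $v>1$. Since $U(\sigma)=\int_0^\infty(1-e^{-\sigma}P(t))_+\,dt$, substituting $v=e^{-\sigma}P(t)$ and integrating over $t$ gives (3).

For $Q(u)=u^p$ we have $U(\sigma)=e^{p\sigma}/(1+p)$, which gives the formula for $c_\phi(1/p)$. Finally, $B$ is strictly concave, so it meets the line $c(1+p)$ at most twice. □

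The next lemma classifies the functions whose normalized entropy is the same at every radius.

**Lemma 2.** *Let $\phi$ be a concave kernel and $c>0$. Let $P$ be an unbounded growth function with $\mathrm{ncH}_\phi(P,w)=c$ for all $w>0$. Then $P$ is a homeomorphism of $[0,\infty)$, and its inverse has the form*

$$Q(u)=\sum_{p\in Z_c}a_pu^p,\qquad a_p\ge0.$$

**Proof:** The hypothesis says that

$$\int_0^w\phi\big(P(t)/P(w)\big)\,dt=cw\qquad(w>0).\tag{4}$$

Since $\phi(1)=0$, the left side is constant on any interval where $P$ is constant. Hence $P$ is strictly increasing.

Suppose that $u_0\triangleq P(w-)<u_1\triangleq P(w)$ for some $w>0$. The function $\Phi(z)=\int_0^w\phi(zP(t))\,dt$ is concave on $[0,1/u_0]$. Equation (4) at $w$, and its limit from the left, give $\Phi(1/u_1)=\Phi(1/u_0)=cw$. By concavity, $\Phi(z)\le cw$ for all $z\le1/u_1$. Therefore, as $w'\downarrow w$,

$$cw'=\Phi\big(1/P(w')\big)+\int_w^{w'}\phi\big(P(t)/P(w')\big)\,dt\le cw+o(w'-w).$$

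The last estimate uses the right continuity of $P$ and $\phi(1)=0$. This contradicts $c>0$, so $P$ is continuous, and is thus a homeomorphism.

The function $U$ of Lemma 1 is now continuously differentiable, with $U,U'\ge0$ and $U(\sigma)+U'(\sigma)=Q(e^\sigma)$. In particular, $U$ and $U'$ are bounded on every left half-line, and $U(-\infty)=0$. Equation (3) becomes

$$cU(\sigma)+cU'(\sigma)+\int\big(U(\sigma-y)-U(\sigma)\big)\,\Pi(dy)=0\qquad(\sigma\in\mathbb R).$$

Let $S$ be the subordinator with zero drift and Lévy measure $\Pi$, so that $\mathbb Ee^{-pS_t}=e^{-tB(p)}$. Put $X_t=ct-S_t$. The change-of-variables formula for paths of bounded variation [20, Chapter 4] gives

$$e^{ct}U(\sigma+X_t)-U(\sigma)=\int_0^te^{cv}(cU+cU')(\sigma+X_v)\,dv+\sum_{v\le t}e^{cv}\big[U(\sigma+X_v)-U(\sigma+X_{v-})\big].$$

Since $X_v\le ct$, a jump of $S$ of size $y$ contributes $O(\min\{1,y\})$ to the sum, with a deterministic constant. The compensation formula [20, Chapter 4] therefore applies. By the equation for $U$, the right side has expectation zero. Integrating over $t\in[0,1]$, we obtain

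$$U(\sigma)=\int U(\sigma+y)\,\mu(dy),\qquad\mu\triangleq\int_0^1e^{ct}\,\mathbb P(X_t\in\cdot)\,dt.$$

As $t\to0$ we have $tB(1/t)\to0$, so $S_t/t\to0$ in probability. Hence $\mu$ charges every interval $(0,\epsilon)$, and its support generates a dense subgroup.

By Theorem 2, $U$ is a nonnegative combination of exponentials $e^{p\sigma}$ with $\int e^{py}\mu(dy)=1$. Only $p>0$ can occur, because $U(-\infty)=0$. For such $p$,

$$\int e^{py}\mu(dy)=\int_0^1e^{t[c(1+p)-B(p)]}\,dt,$$

which equals $1$ exactly when $p\in Z_c$. The claim follows from $Q(e^\sigma)=U(\sigma)+U'(\sigma)$. □

The third lemma shows that a positive entropy limit supplies the compactness needed to apply Lemma 2.

**Lemma 3.** *Let $\phi$ be a concave kernel and $F$ a growth function with $\mathrm{ncH}_\phi(F,w)\to c>0$. Every sequence $w_n\to0$ has a subsequence along which $F(w_nt)/F(w_n)\to P(t)$ for all $t>0$, where $P$ is as in Lemma 2 and $P(1)=1$.*

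**Proof:** Choose $\eta\in(0,1/2)$ such that $\eta\max\phi<c/4$, and such that $\phi<c/4$ on $[0,\eta]\cup[1-\eta,1]$. If $f_w(1-\eta)\le\eta$ or $f_w(\eta)\ge1-\eta$, monotonicity gives $\mathrm{ncH}_\phi(F,w)<c/2$. Hence for all small $w$,

$$F((1-\eta)w)>\eta F(w),\qquad F(\eta w)<(1-\eta)F(w).$$

Let $P_n(t)=F(w_nt)/F(w_n)$. Iterating the first inequality shows that, for each $t>0$, the sequence $P_n(t)$ is bounded away from $0$ and $\infty$. By Helly's theorem, a subsequence converges to a positive, finite, nondecreasing, right-continuous function $P$ at all its continuity points. Iterating the second inequality gives $P(0+)=0$ and $P(\infty)=\infty$.

At a continuity point $w$ of $P$, dominated convergence gives

$$\mathrm{ncH}_\phi(P,w)=\lim_n\mathrm{ncH}_\phi(F,w_nw)=c.$$

The left side is right-continuous in $w$, so it equals $c$ for every $w>0$. Lemma 2 applies. In particular $P$ is continuous, so the convergence holds everywhere and $P(1)=1$. □

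The last lemma is used for the divergence. Say that a function $\xi$ on a left half-line has *no upward jumps* if it is right-continuous, has left limits, and satisfies $\xi(s)\le\xi(s-)$. As $s$ increases, such a function cannot pass from below an open interval to above it without entering it. Consequently, if it avoids the interval for all sufficiently negative $s$, then it stays on one side of the interval for all sufficiently negative $s$.

**Lemma 4.** *Let $\chi(z)=z(1-\ln z)$, $\psi(z)=(1+\ln z)/z$, and $k>0$. Let $(R,\xi)$ map a left half-line into a compact subset of $(0,\infty)^2$, where $R$ is locally Lipschitz and $\xi$ has no upward jumps. Suppose that*

$$R'=k(\psi(\xi)-R)\ \text{ a.e.},\qquad R\,\chi(\xi)\to c<1\ \text{ as }s\to-\infty.$$

*Then $(R,\xi)$ converges as $s\to-\infty$.*

**Proof:** Let $\Omega$ be the set of limit points of $(R,\xi)$. Every $(r,z)\in\Omega$ satisfies $r\chi(z)=c$.

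We claim that if $(r,z)$ is the only point of $\Omega$ with first coordinate $r$, then $r=\psi(z)$. Suppose not. By compactness there is $\epsilon>0$ such that, for almost all sufficiently negative $s$ with $|R(s)-r|<\epsilon$, the derivative $R'(s)$ has the sign of $\psi(z)-r$ and modulus at least $\epsilon$. On that half-line, $R$ passes through the band $(r-\epsilon,r+\epsilon)$ at most once, and does so in bounded time. Then $r$ is not a limit point of $R$, a contradiction.

The function $\chi$ increases strictly on $(0,1]$ and decreases strictly on $[1,\infty)$. A point $(r,1)\in\Omega$ would therefore be the only one with first coordinate $r$. The claim would give $c=r=\psi(1)=1$, which is excluded.

Thus $\xi$ eventually avoids a neighborhood of $1$, and so stays on one side of it. On that side $\chi$ is injective, so the claim applies to every $(r,z)\in\Omega$. It gives $r=\psi(z)$ and $c=\chi(z)\psi(z)=1-(\ln z)^2$. These equations have only one solution on the given side of $1$. □

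### 4.3. Cumulative Tail Entropy and Regular Variation

We can now prove the main result.

**Theorem 3.** *Let $\phi$ be a concave kernel, $F$ any growth function, and $c>0$. The following are equivalent:*

*(i) $\mathrm{ncH}_\phi(F,w)\to c$;*

*(ii) $F\in\mathrm{RV}_\theta$ for some $\theta\in(0,\infty)$ with $c_\phi(\theta)=c$.*

*For each $c$ there are at most two such values of $\theta$.*

**Proof:** Dominated convergence shows that (ii) implies (i), and the last statement is part of Lemma 1.

Assume (i). Let $P$ be a limit given by Lemma 3, with inverse $Q$. If only one coefficient $a_p$ in Lemma 2 is positive, then $P(t)=t^{1/p}$. If two are positive, then $\ln Q(e^\sigma)$ is increasing and strictly convex, so its inverse $\ln P(e^s)$ is strictly concave. In this second case,

$$P(2)/P(1)<P(1)/P(1/2).$$

Put $r_n=F(2^{1-n})/F(2^{-n})$, and apply Lemma 3 to subsequences of $w_n=2^{-n}$. It follows that $(r_n)$ is bounded, and that every limit point $(r,r')$ of the pairs $(r_n,r_{n+1})$ satisfies either

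$$r<r'\qquad\text{or}\qquad r=r'=2^{1/p}\ \text{ for some }p\in Z_c.$$

Suppose that $(r_n)$ does not converge. Choose $\ell$ strictly between its lower and upper limits, and different from $2^{1/p}$ for each $p\in Z_c$. Then $r_n\ge\ell>r_{n+1}$ for infinitely many $n$. This produces a limit point with $r\ge\ell\ge r'$, which neither alternative allows.

Hence $r_n$ converges, and its limit is $2^\theta$ with $1/\theta\in Z_c$. Every limit $P$ along a subsequence of $2^{-n}$ now satisfies $P(2)/P(1)=P(1)/P(1/2)=2^\theta$, and must therefore be $t^\theta$. Thus

$$F(2^{-n}t)/F(2^{-n})\to t^\theta\qquad(t>0).$$

By monotonicity the convergence is locally uniform. Writing $w=2^{-n}t$ with $t\in[1,2)$, we conclude that $f_w(x)\to x^\theta$. □

For the kernels $\phi_q$, this turns Theorems 3 and 4 of [2] into equivalences.

**Corollary 1.** *Let $F$ be a growth function and $q>0$. Then $\mathrm{ncH}_q(F,w)$ has a positive limit if and only if $F\in\mathrm{RV}_\theta$ for some $0<\theta<\infty$. The limit is $\theta/((\theta+1)(q\theta+1))$, and it determines $\theta$ up to the exchange $\theta\leftrightarrow1/(q\theta)$.*

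**Proof:** Apply Theorem 3 to $\phi_q$. The equation $c_q(\theta)=c$ is quadratic in $\theta$, and its roots have product $1/q$. □

In Euclidean space, Theorem 3 combines with the classical tangent measure argument of Marstrand and Preiss [21, 22] to restrict the possible limits.

**Corollary 2.** *Let $\phi$ be a concave kernel and $\mu$ a nonatomic Borel probability measure on $\mathbb R^n$. Let $F^{\mathbf x}(t)$ be the measure of the closed Euclidean ball $\mathcal B(\mathbf x,t)$. For $\mu$-almost every $\mathbf x$, if $\mathrm{ncH}_\phi(F^{\mathbf x},w)$ has a positive limit, then that limit is $c_\phi(m)$ for a positive integer $m$.*

**Proof:** A tangent measure at $\mathbf x$ is a nonzero vague limit of positive multiples of $\mu(\mathbf x+w_j\,\cdot)$, with $w_j\to0$. We use two published results.

- For almost every $\mathbf x$, recentering a tangent measure at any point of its support gives another tangent measure at $\mathbf x$ [22, Theorem 14.16].
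- If $\theta>0$ and a Radon measure $\nu$ has a positive finite density $\lim_{t\to0}\nu(\mathcal B(\mathbf z,t))/t^\theta$ on a set of positive $\nu$-measure, then $\theta$ is an integer [22, Theorem 14.10].

Take $\mathbf x$ in the support of $\mu$ at which the first result holds and the entropy has a positive limit. By Theorem 3, $F^{\mathbf x}\in\mathrm{RV}_\theta$ with $0<\theta<\infty$. The measures $\mu(\mathbf x+w\,\cdot)/F^{\mathbf x}(w)$ are then locally uniformly bounded, so a tangent measure $\nu$ exists. Regular variation also shows that every tangent measure gives $\mathcal B(\mathbf 0,t)$ a mass proportional to $t^\theta$.

By the first result, $\nu(\mathcal B(\mathbf z,t))=K_{\mathbf z}t^\theta$ with $K_{\mathbf z}>0$ for every $\mathbf z$ in the support of $\nu$. By the second, $\theta$ is an integer. □

We close this subsection by showing that concavity cannot be omitted. If $F$ has a smooth increasing inverse $Q$ near zero, then for any kernel,

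$$Q(u)\cdot\mathrm{ncH}_\phi(F,Q(u))=\int_0^u\phi(v/u)\,Q'(v)\,dv.\tag{5}$$

The right side is linear in $Q$. For $\operatorname{Re}p>0$ it maps $u^p$ to $M(p)u^p$, where $M(p)\triangleq p\int_0^1\phi(v)v^{p-1}dv$.

**Example 1.** Let $\phi(v)=v(-\ln v)^5$, so that $M(p)=120\,p/(p+1)^6$. For an angle $\alpha$, put $\alpha'=(\alpha+2\pi)/6$. The difference $\cos\alpha-\cos^6\alpha'$ is positive at $\alpha=2\pi/5$ and negative at $\alpha=\pi/2$. Choose a zero $\alpha$ between these values.

Since $0<\alpha'<\alpha<\pi/2$, there are $p,\tau>0$ with $\arg(p+i\tau)=\alpha$ and $\arg(p+1+i\tau)=\alpha'$. Then

$$\frac{M(p+i\tau)}{M(p)}=\frac{\cos^6\alpha'}{\cos\alpha}\,e^{i(\alpha-6\alpha')}=1.$$

For small $\epsilon>0$, the function $Q(u)=u^p(1+\epsilon\cos(\tau\ln u))$ is increasing. By (5), its inverse $F$ satisfies $\mathrm{ncH}_\phi(F,w)=M(p)>0$ for all $w$. However, $F(t)/t^{1/p}$ is a nonconstant periodic function of $\ln t$, so $F$ is not regularly varying.

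### 4.4. Tail Entropy Power and Regular Variation

The entropy power depends on the density, so regular variation alone does not determine its limit. The exact condition involves the Bregman divergences

$$d_q(y,\theta)\triangleq\frac{y^q-\theta^q-q\theta^{q-1}(y-\theta)}{q-1}\quad(q\ne1),\qquad d_1(y,\theta)\triangleq y\ln\frac y\theta-y+\theta.$$

Each is nonnegative and strictly convex in $y\ge0$, and vanishes only at $y=\theta$.

**Theorem 4.** *Let $F$ be a growth function that is absolutely continuous near zero. Let $q>0$, $0<\theta<\infty$ and $\beta=q\theta-q+1$. If $\beta>0$, then the two statements $F\in\mathrm{RV}_\theta$ and $\mathrm{nHP}_q(F,w)\to h_q(\theta)$ hold together if and only if*

$$\delta(w)\triangleq\int_{w/2}^wd_q(\mathrm{ID}_F(t),\theta)\,\frac{dt}t\to0.\tag{6}$$

*If $\beta\le0$ and $F\in\mathrm{RV}_\theta$, then $\mathrm{nHP}_q(F,w)\to0$.*

**Proof:** By convexity, for each $\epsilon>0$ there is $K$ such that $|y-\theta|\le\epsilon+Kd_q(y,\theta)$ for all $y\ge0$. Together with (2), this shows that (6) implies $F\in\mathrm{RV}_\theta$. We may therefore assume $F\in\mathrm{RV}_\theta$ throughout.

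Put $m(x)=f_w(x)/x$ and $\lambda(x)=\mathrm{ID}_F(wx)$, so that $f_w'=\lambda m$ and $xm'=(\lambda-1)m$. Unmarked integrals below are over $x\in(0,1)$.

Suppose that $\beta>0$. Theorem 1(a) gives $xm^q\le2^qx^{\beta/2}$ for small $w$, so $\int m^q\to1/\beta$. Integrating the identity $(xm^q)'=m^q(1-q+q\lambda)$ gives

$$\int m^q(1-q+q\lambda)=1.\tag{7}$$

Hence $q\int m^q(\lambda-\theta)=1-\beta\int m^q\to0$. Let $\Delta(w)=\int m^qd_q(\lambda,\theta)\in[0,\infty]$. For $q\ne1$, the definition of $d_q$ now gives

$$\int(f_w')^q=\frac{\theta^q}\beta+(q-1)\Delta(w)+o(1).$$

For $q=1$, we integrate $(xm\ln m)'=\lambda m\ln m+(\lambda-1)m$. This is justified because $|\ln m|=O(1+|\ln x|)$ by Theorem 1(a), and $\int\lambda m|\ln x|=\int m<\infty$. The result is

$$\int\lambda m\ln m=\int m-1.\tag{8}$$

Also $\int\lambda m\ln\lambda=\Delta(w)+\ln\theta+\int m(\lambda-\theta)$. Adding these identities,

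$$\int f_w'\ln f_w'=\ln\theta+\frac1\theta-1+\Delta(w)+o(1).$$

In both cases, $\mathrm{nHP}_q(F,w)\to h_q(\theta)$ if and only if $\Delta(w)\to0$. For small $w$, the weight $xm^q$ is bounded below on $[1/2,1]$ and is at most $2^qx^{\beta/2}$ on $(0,1]$. Splitting into dyadic intervals gives a constant $K$ with

$$K^{-1}\delta(w)\le\Delta(w)\le K\sum_{j\ge0}2^{-j\beta/2}\,\delta(2^{-j}w).$$

Thus $\Delta(w)\to0$ is equivalent to (6).

If $\beta\le0$, then $q>1$, and Fatou's lemma gives $\int m^q\to\infty$. Hardy's inequality $\int m^q\le(\frac q{q-1})^q\int(f_w')^q$ completes the proof. □

The following example shows that the entropy power has no converse like Theorem 3.

**Example 2.** The function $h_q$ equals $1$ at $\theta=1$ and tends to $0$ at both ends of its domain. Choose $\theta_1<1<\theta_2$ with $h_q(\theta_1)=h_q(\theta_2)=h>0$. Define $F$ by letting $\mathrm{ID}_F$ alternate between $\theta_1$ and $\theta_2$ on successive dyadic intervals. By (2), $F$ is not regularly varying.

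Identities (7) and (8) still hold, since $\theta_1\le\lambda\le\theta_2$. For $q\ne1$ we have $\lambda^q=h^{1-q}(1-q+q\lambda)$, and for $q=1$ we have $\lambda\ln\lambda=\lambda-1-\lambda\ln h$. In either case, $\mathrm{nHP}_q(F,w)=h$ for every $w$.

### 4.5. Tail Bregman KL Divergence and Regular Variation

The divergence is not linear in the quantile function of $F$, so we use Lemma 4 in place of Deny's theorem.

**Theorem 5.** *Let $F$ and $G$ be growth functions, with $G\in\mathrm{RV}_\gamma$ and $0<\gamma<\infty$. Then $d_{\mathrm{nKL}}(F,G,w)$ converges if and only if $F\in\mathrm{RV}_\theta$ for some $\theta\in[0,\infty]$. The limit is*

$$\frac{(\theta-\gamma)^2}{(\theta+1)^2(\gamma+1)},$$

*read as $1/(\gamma+1)$ when $\theta=\infty$.*

**Proof:** By Theorem 1(a), $g_w\to x^\gamma$ and $\ln g_w\to\gamma\ln x$ in $L^1(0,1)$. Since $f_w\le1$, replacing $G(t)$ by $t^\gamma$ changes the divergence by $o(1)$. Let $D(w)$ be the divergence after this replacement. Its integrand is bounded by $2+\gamma|\ln x|$, so sufficiency and the value of the limit follow by dominated convergence.

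For necessity, put $k=\gamma+1$ and define

$$\ln\xi\triangleq\frac1A\int_0^1f_w\ln\frac{f_w}{x^\gamma}\,dx,\qquad R\triangleq\frac{kA}\xi.\tag{9}$$

Jensen's inequality for the density $f_w/A$ gives $R\le1$. With $\chi,\psi$ as in Lemma 4,

$$1-kD=kA(1-\ln\xi)=R\,\chi(\xi).\tag{10}$$

Let $J(w)=\int_0^wF(t)\ln(F(t)/t^\gamma)\,dt$. Then $\xi=w^\gamma e^{J/I}/F(w)$ and $R=kw^{-k}Ie^{-J/I}$. As functions of $s=\ln w$, both $\xi$ and $A$ have no upward jumps, and $R$ is locally Lipschitz. Differentiation gives, almost everywhere,

$$R'=R\Big(\frac{1+\ln\xi}A-k\Big)=k(\psi(\xi)-R).\tag{11}$$

Let $c\le1$ be the limit of (10). There are three cases.

If $c=1$, the bounds $R\le1$ and $\chi\le1$ force $R\to1$ and $\xi\to1$.

If $0<c<1$, then eventually $R\ge c/2$ and $\chi(\xi)\ge c/2$. Thus $(R,\xi)$ stays in a compact subset of $(0,\infty)^2$, and it converges by Lemma 4.

Suppose finally that $c\le0$. Fix $b\in(0,1)$ with $\gamma|\ln b|\le1/2$. On $(0,b)$ we have $f_w\le A/(1-b)$. Since $f_w$ increases and $|\ln x|$ decreases, Chebyshev's integral inequality gives $\int_0^bf_w|\ln x|\le(1-\ln b)\int_0^bf_w$. Therefore

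$$A\ln\xi\le\Big[\ln\frac A{1-b}+\gamma(1-\ln b)\Big]\int_0^bf_w\,dx+\frac12\int_b^1f_w\,dx.$$

Choose $A_0>0$ so that the bracket is nonpositive for $A\le A_0$. For such $A$ we have $\ln\xi\le1/2$, and hence $1-kD\ge kA/2$.

Since $c\le0$, it follows that $A$ eventually avoids $[\epsilon,A_0]$ for each $\epsilon\in(0,A_0)$. As $A$ has no upward jumps, either $A\to0$ or eventually $A>A_0$. If $A\to0$, then $f_w(x)\le A/(1-x)\to0$, so $F\in\mathrm{RV}_\infty$. If eventually $A>A_0$, then (10) shows that $\ln\xi$ is bounded. So $(R,\xi)$ stays in a compact subset of $(0,\infty)^2$, and it converges by Lemma 4.

We have shown that either $F\in\mathrm{RV}_\infty$, or $A=R\xi/k$ has a limit in $(0,1]$. Theorem 1(b) finishes the proof. □

## 5. Estimation

The cumulative entropy estimators of [2] solve $c_q(\theta)=\mathrm{ncH}_q(F,w)$, with the right side estimated from neighbor distances. By Corollary 1, if the population value has a positive limit, then one of the two limiting roots is the true growth index.

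At a fixed radius, however, a stable entropy need not mean that $F$ is close to a power law. By (5), the function with inverse $u^{1/2}+u^2$ has $\mathrm{ncH}_1=2/9$ at every radius, although $\mathrm{ID}_F(w)$ falls from $2$ to $1/2$ as $w$ runs from $0$ to $\infty$. The next theorem determines how much a rate for the entropy says about $F$.

**Theorem 6.** *Let $F$ be a growth function and $q,\rho,c>0$, and suppose that $\mathrm{ncH}_q(F,w)=c+O(w^\rho)$. Let $\theta$ be the index given by Theorem 3, and put $\kappa=q\theta^2-1$. If $\kappa\ne0$, then for some $K>0$,*

$$F(w)=Kw^\theta\big(1+O(\omega(w))\big),\qquad\omega(w)=\begin{cases}w^\rho,&\kappa<0\text{ or }\rho<\kappa,\\w^\rho|\ln w|,&\rho=\kappa,\\w^\kappa,&0<\kappa<\rho.\end{cases}$$

*Each rate is best possible. If $\kappa=0$, then $F(w)/w^\theta$ need not have a positive limit. In the other direction, $F(w)=Kw^\theta(1+O(w^\rho))$ always implies $\mathrm{ncH}_q(F,w)=c_q(\theta)+O(w^\rho)$.*

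**Proof:** For the last statement, $f_w(x)=x^\theta(1+O(w^\rho))$ uniformly on $(0,1]$, and $v\phi_q'(v)$ is bounded on $(0,1]$. Hence $\phi_q(f_w(x))=\phi_q(x^\theta)+O(w^\rho)$ uniformly.

For the main statement, write $E=\mathrm{ncH}_q(F,w)$ and $A_q=\int_0^1f_w^q\,dx$. For $q\ne1$, put

$$\xi=\Big(\frac{A_q}A\Big)^{\frac1{q-1}},\qquad R=\frac A\xi=\frac1w\Big(\frac{I(w)^q}{\int_0^wF^q\,dt}\Big)^{\frac1{q-1}}.$$

For $q=1$, use (9) with $\gamma=0$. In both cases $A=R\xi$, $A_q=R\xi^q$ and $E=R\phi_q(\xi)$. Differentiating in $s=\ln w$, as in (11), gives almost everywhere

$$R'=\psi_q(\xi)-R,\qquad\psi_q(z)\triangleq-z^{-q}\phi_q'(z).$$

Since $F\in\mathrm{RV}_\theta$, the pair $(R,\xi)$ tends to its constant value $(R_*,\xi_*)$ for the function $t^\theta$. Thus $\psi_q(\xi_*)=R_*$, and $\phi_q'(\xi_*)=-\xi_*^qR_*\ne0$. Let $Y$ be the smooth local inverse of $\phi_q$ near $\xi_*$. For small $w$,

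$$\xi=Y(E/R),\qquad R'=V(R,E)\triangleq\psi_q(Y(E/R))-R,$$

and $V(R_*,c)=0$. We have $\psi_q'(z)=qz^{-q-2}\phi_q(z)$, $R_*\xi_*=1/(1+\theta)$ and $R_*\xi_*^q=1/(1+q\theta)$. Therefore

$$\partial_RV(R_*,c)=\frac{qc^2}{R_*^4\,\xi_*^{2q+2}}-1=q\theta^2-1=\kappa.$$

It follows that $z=R-R_*$ tends to $0$ as $s\to-\infty$, and satisfies

$$z'=a(s)z+b(s),\qquad a=\kappa+O(|z|),\qquad b=O(e^{\rho s}).$$

If $\kappa<0$, variation of constants from $-\infty$ gives $|z(s)|\le\int_{-\infty}^s|b|=O(e^{\rho s})$.

If $\kappa>0$, choose $s_0$ with $a\ge\kappa/2$ on $(-\infty,s_0]$. Then

$$z(s)=z(s_0)e^{-\int_s^{s_0}a}-\int_s^{s_0}e^{-\int_s^va}\,b(v)\,dv.$$

This first shows that $z$ decays exponentially, so $a-\kappa$ is integrable. Using the formula again,

$$z(s)=O\Big(e^{\kappa s}+e^{\kappa s}\int_s^{s_0}e^{(\rho-\kappa)v}dv\Big).$$

In every case $z=O(\omega(w))$, so $A=R\,Y(E/R)=1/(1+\theta)+O(\omega(w))$. Integrating $d\ln I/ds=1/A$ and using $F=I/(wA)$ gives the asserted expansion.

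For sharpness we use (5). Here $M(p)=p/((p+1)(p+q))$, so $M(1/\theta)=M(q\theta)=c$. The right side of (5) maps $u^p\ln u$ to $M(p)u^p\ln u+M'(p)u^p$. Take $F$ to have the following inverse near zero:

- $u^{1/\theta}+u^{(1+\rho)/\theta}$, if $\kappa<0$ or $\rho<\kappa$;
- $u^{1/\theta}+u^{q\theta}|\ln u|$, if $\rho=\kappa$;
- $u^{1/\theta}+u^{q\theta}$, if $0<\kappa<\rho$.

In each case $E=c+O(w^\rho)$, while $1-F(w)/w^\theta$ is asymptotic to a positive multiple of $\omega(w)$.

If $\kappa=0$, then $M'(1/\theta)=0$. The function with inverse $u^{1/\theta}|\ln u|$ near zero has $E=c$ for all small $w$, although $F(w)/w^\theta\to0$. □

## 6. Conclusion

We have identified the exact conditions behind the relationships between tail entropy and LID. For every concave kernel, a positive limit of the normalized cumulative entropy is equivalent to regular variation with a positive finite index. Convergence of the entropy thus implies that a growth index exists, and determines it up to at most two values. The cumulative Bregman divergence has a similar converse. The entropy power does not, and its formula requires averaged convergence of the growth rate.

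Two questions remain open here: which nonconcave kernels admit a converse, and how Theorem 6 extends to general concave kernels.
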